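\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\rng}[1]{\llbracket #1\rrbracket}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[A sharp threshold for recovery by elimination]{A sharp bandwidth threshold for recovering orthogonal tensors by elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $n\times n\times n$ tensors with two orthonormal factor matrices, whose entries are lost whenever two of the three indices differ by at most $b$. Mickelin and Karaman recover generic tensors of this kind from commutation equations when $n\geq 32b+16$ and the rank is at least $12b+6$. We recover generic tensors of every rank $r\leq n$ in polynomial time, in exact arithmetic, when $n\geq 6b+10\lceil\sqrt n\,\rceil$. For $r=n$, elimination in degree two suffices. The constant $6$ is optimal for elimination of bounded degree: if $D\geq2$ and $7D+13\leq n\leq 6b+6-5D$, then polynomial calculus of degree $D$, supplied with every identity of the model of degree at most $D$, derives no linear relation among the missing entries. At full rank, such methods therefore stop asymptotically at $19/27\approx70.4\%$ missing entries. The lower bound concerns elimination, and not arbitrary algorithms.
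\end{abstract}

\maketitle

\section{Introduction}
Let
\begin{equation}\label{eq:T}
T=\sum_{s=1}^r a_s\otimes b_s\otimes c_s\in\R^{n\times n\times n},
\end{equation}
where the $a_s$ are orthonormal and so are the $b_s$. Noise in these vectors that is correlated over distances at most $b$ corrupts every entry of the third moment that has two indices within distance $b$. Mickelin and Karaman \cite{MK} showed that a generic $T$ can be reconstructed from the other entries if $n\geq32b+16$ and $r\geq12b+6$. Their experiments tolerate about $40\%$ missing entries. They also show that their linear system fails below $n\approx13.07b$ or at rank $r\leq4b+1$, and they ask whether the condition on the rank can be weakened.

Other algorithms for generic tensors do not reach the case $r=n$. One can apply the methods of \cite{DL,JLV,KMW} to a fully observed subtensor, but the rank must then be at most the sum of two of its sides, which is less than $n-2b$. The incomplete decompositions in \cite{GNY} treat symmetric tensors with $b=0$ and $r<n/2$, and those in \cite{SD} use fully observed fibers. Semidefinite programming handles much larger ranks when the components are random \cite{KP}, which is a stronger assumption than genericity.

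In this article we determine how far the approach of \cite{MK} can be taken. That approach eliminates unknown entries from quadratic equations of the type studied in \cite{BDHR,Ko,BDS}. We show that the same equations remain effective down to $n=6b+O(\sqrt b)$, and we remove the condition on the rank. We then prove that, for any fixed ratio $n/b<6$, elimination needs degree proportional to $n$, even if it may use all identities of that degree. Degree lower bounds for linear algebra and for tensor isomorphism were obtained in \cite{GGPS} by reductions from Boolean problems. Our bound has to hold for all values of the observed entries, and we prove it by determining the low-degree syzygies of commuting matrices with a pattern of zeros.

Section~\ref{sec:notation} fixes notation and section~\ref{sec:statement} states the results. Section~\ref{sec:alg} gives the algorithm and section~\ref{sec:lower} the lower bounds. Three lemmas are proved in the appendices.

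\section{Notation}\label{sec:notation}
We write $\rng{m,n}=\{m,\ldots,n\}$. The matrices $A,B,C\in\R^{n\times r}$ have columns $a_s,b_s,c_s$. The $k$th slice of a tensor $X$ is $X_k=X(:,:,k)$, and the vectors $X(i,:,k)$ are its fibers. The column space of a matrix $M$ is $\col M$, and $[M,M']=MM'-M'M$. The observed positions are
\[
\Omega=\big\{(i,j,k)\in\rng{1,n}^3:\ |i-j|,\ |i-k|,\ |j-k|>b\big\}.
\]
For $n\geq2b$ there are $(n-2b)(n-2b-1)(n-2b-2)$ of them.

\section{Problem statement}\label{sec:statement}
\subsection{Motivation}
We work under the assumption of \cite{MK}.

\begin{assumption}\label{ass}
The matrices $A$ and $B$ have orthonormal columns.
\end{assumption}

The tensor $X=T$ then satisfies the \emph{commutation equations}
\begin{equation}\label{eq:comm}
X_kX_l^T=X_lX_k^T,\qquad X_k^TX_l=X_l^TX_k .
\end{equation}
An entry of the first family reads
\begin{equation}\label{eq:entry}
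\langle X(i,:,k),X(i',:,l)\rangle=\langle X(i,:,l),X(i',:,k)\rangle .
\end{equation}
If $i,i',k,l$ are pairwise more than $2b$ apart, then every product in \eqref{eq:entry} has an observed factor, and the equation is linear in the unknowns. Four such indices exist when $n\geq6b+4$. This suggests the constant $6$, but it leaves two questions. Just above $6b$, the linear equations are few and do not determine their unknowns. Below $6b$, linear equations could still arise by cancellation among multiples of the quadratic ones.

\subsection{Problem statement}
An \emph{identity} is a real polynomial in the $n^3$ entries that vanishes on every tensor \eqref{eq:T} satisfying assumption~\ref{ass}, with any $r\leq n$. Given $y\in\R^\Omega$, let $X$ have the entries $y$ on $\Omega$ and a variable $x_\omega$ in each position $\omega\notin\Omega$. Define $\mathcal L_D(y)$ as the smallest vector space of polynomials in the $x_\omega$ that
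\begin{enumerate}
\item contains $P(X)$ for every identity $P$ of degree at most $D$, and
\item contains $x_\omega f$ whenever it contains $f$ and $\deg f<D$.
\end{enumerate}
This is the set of consequences in the polynomial calculus of degree $D$ \cite{CEI}. It allows repeated linearization and substitution, with coefficients that depend arbitrarily on the data. All Sylvester-like equations in \cite{MK} belong to $\mathcal L_2(y)$.

A property of $(A,B,C)$ is \emph{generic} if it holds outside an algebraic subset of measure zero of the admissible triples. Our two main results are as follows.

\begin{theorem}\label{thm:upper}
Let $n\geq6b+10\lceil\sqrt n\,\rceil$ and $1\leq r\leq n$. Let $(A,B,C)$ be generic subject to assumption~\ref{ass}.
\begin{enumerate}
\item Given $r$ and $T|_\Omega$, the terms of \eqref{eq:T} can be computed with $O(n^6)$ exact arithmetic operations and one eigendecomposition of size $r$. This also holds if only $B$ is orthonormal and $A$ is a generic matrix.
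\item If $r=n$, then $x_\omega-T(\omega)\in\mathcal L_2(T|_\Omega)$ for every $\omega\notin\Omega$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $D\geq2$ and $7D+13\leq n\leq6b+6-5D$. For every $y\in\R^\Omega$, the space $\mathcal L_D(y)$ contains no nonzero polynomial of degree at most one.
\end{theorem}

Suppose that $r=n$ and that $n/b$ tends to a constant $\lambda>0$ as $b\to\infty$. If $\lambda>6$, degree two recovers a generic tensor. If $\lambda<6$, degree proportional to $n$ is needed to obtain one missing entry, or even to reject an arbitrary array $y$. The obstruction is the degree: for $\lambda>2$ there are $\Theta(n^3)$ observations and $O(n^2)$ parameters, so identities of unrestricted degree reject almost every $y$.

For larger bandwidths, the equations \eqref{eq:comm} alone fail in every degree.

\begin{theorem}\label{thm:iso}
If $n\leq4b+2$, then every $y\in\R^\Omega$ extends to a complex tensor $X$ with $X_kX_l^T=X_k^TX_l=0$ for all $k,l$.
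\end{theorem}

Table~\ref{tab} compares these bounds. For $b\geq5$, the range of theorem~\ref{thm:upper} contains the range guaranteed in \cite{MK}.

\begin{table}[ht]
\caption{Limiting ratios and the resulting share of missing entries.}\label{tab}
\begin{tabular}{l|cc}
\hline\hline
&$n/b$&Missing\\\hline
Guarantee in \cite{MK}, for $r\geq12b+6$&$32$&$17.6\%$\\
Limit of the linear system in \cite{MK}&$13.07$&$39.2\%$\\
Theorem~\ref{thm:upper}, for every $r\leq n$&$6$&$70.4\%$\\
Limit of bounded degree, theorem~\ref{thm:lower}&$6$&$70.4\%$\\
Spurious solutions of \eqref{eq:comm}, theorem~\ref{thm:iso}&$4$&$87.5\%$
\end{tabular}
\end{table}

\section{Algorithm}\label{sec:alg}
\subsection{Overview}
We use four short intervals of indices, and at first ask the linear equations only for a column space. The steps are:
\begin{enumerate}
\item Find the span of the matrices $a_s\otimes c_s$, restricted to two of the intervals.
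\item Find the rank-one matrices in this span.
\item Compute all rows of $A,B,C$ from linear systems.
\end{enumerate}
Contraction along an orthonormal mode is also used for fully observed tensors in \cite{SDC}. Step 2 is a known technique \cite{DL,JLV}, which we use in the form of \cite{TV}.

Put $q=\lceil\sqrt n\,\rceil$ and $p=2q$, so that $n\geq6b+5p$. Define
\begin{align*}
P_1&=\rng{1,p},& P_2&=\rng{p+2b+1,2p+2b},\\
P_3&=\rng{2p+4b+1,3p+4b},& P_4&=\rng{n-p+1,n}.
\end{align*}
Let $N_u$ be the set of indices within distance $b$ of $P_u$, and write $N_{uv}=N_u\cup N_v$. The four sets $N_u$ and the interval $J=\rng{3p+5b+1,4p+5b}$ are pairwise disjoint. Moreover, $|N_{12}|=|N_{34}|=3b+2p$.

For $u\neq v$, let $Z_{uv}$ be the $p^2\times r$ matrix with columns $a_s|_{P_u}\otimes c_s|_{P_v}$. Let $X_{uv}$ be the $p^2\times n$ matrix whose rows are the fibers $X(i,:,k)$ with $(i,k)\in P_u\times P_v$. Its columns outside $N_{uv}$ are observed, and its true value is $T_{uv}=Z_{uv}B^T$. When a matrix $Z_{uv}$ is under discussion, $a_s$ and $c_s$ denote these restrictions.

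\begin{lemma}\label{lem:gen}
The following properties are generic under assumption~\ref{ass}, and also when only $B$ is required to be orthonormal.
\begin{itemize}
\item[(G1)] Restrict two different factor matrices to $P_u$ and $P_v$, with $u\neq v$. The $r$ tensor products of corresponding columns are linearly independent. The rows of $B$ outside $N_{14}$ form a matrix of maximal rank. For $k\neq k'$, the ratios $c_s(k')/c_s(k)$ are defined and distinct.
\item[(G2)] For each $Z_{uv}$, if $\sum_sa_s\otimes c_s\otimes g_s$ is symmetric in its last two factors, then each $g_s$ is a multiple of $c_s$. The same holds with $A$ and $C$ exchanged.
\item[(G3)] Suppose a tensor indexed by $P_1\times P_2\times P_4\times P_3$ can be written both as $M_1Z_{43}^T+Z_{12}M_2^T$ and as $M_3Z_{42}^T+Z_{13}M_4^T$. Then it is a sum of tensors obtained from the products $a_s|_{P_1}\otimes c_s|_{P_2}\otimes a_s|_{P_4}\otimes c_s|_{P_3}$ by replacing one factor.
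\item[(G4)] Let $r\geq3b+3p$, and let $(Z,N)$ be $(Z_{12},N_{12})$ or $(Z_{43},N_{34})$. Suppose $\dot Z$ has columns $\dot a_s\otimes c_s+a_s\otimes\dot c_s$ and maps $\ker B(N,:)$ into $\col Z$. Then each column of $\dot Z$ is a multiple of the corresponding column of $Z$.
\item[(G5)] Let $r=n$. If $B\diag(\mu)B^T$ vanishes on $J\times J$ or on $P_1\times P_1$, then $\mu=0$.
\end{itemize}
\end{lemma}

We prove the lemma in appendix~\ref{app:gen}, and assume these properties for the rest of this section.

\subsection{Details of the algorithm}
\subsubsection{Step 1: find a column space}
If $r\leq n-2b-2p$, the observed columns of $T_{14}$ span $\col Z_{14}$ by (G1), and this step is finished. Otherwise $r\geq3b+3p$, and we solve
\begin{equation}\label{eq:linear}
X_{12}X_{43}^T=X_{13}X_{42}^T,
\end{equation}
where both sides are read as tensors indexed by $P_1\times P_2\times P_4\times P_3$. These equations are instances of \eqref{eq:entry}. Both sides are affine in the unknowns, since the $N_u$ are disjoint.

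\begin{lemma}\label{lem:kernel}
Let $r\geq3b+3p$, and let $X_{uv}=T_{uv}+\Delta_{uv}$ solve \eqref{eq:linear}. Then $\Delta_{12}B=Z_{12}W$ and $\Delta_{43}B=Z_{43}W'$, where $W+W'^T$ is diagonal.
\end{lemma}
\begin{proof}
Subtracting the true solution gives
\[
\Phi:=\Delta_{12}BZ_{43}^T+Z_{12}(\Delta_{43}B)^T=\Delta_{13}BZ_{42}^T+Z_{13}(\Delta_{42}B)^T .
\]
By (G3), $\Phi=\dot Z_{12}Z_{43}^T+Z_{12}\dot Z_{43}^T$, with dotted matrices of the form in (G4). Since $Z_{43}$ has full column rank, the columns of $\dot Z_{12}-\Delta_{12}B$ lie in $\col Z_{12}$. The matrix $\Delta_{12}$ vanishes outside the columns $N_{12}$, so $\Delta_{12}B$ annihilates $\ker B(N_{12},:)$. By (G4), $\dot Z_{12}$ is $Z_{12}$ times a diagonal matrix, and hence $\Delta_{12}B=Z_{12}W$ for some $W$. The same argument applies to $Z_{43}$. Comparing the two expressions for $\Phi$ shows that $W+W'^T$ is diagonal.
\end{proof}

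Every solution therefore has $X_{12}X_{43}^T=Z_{12}(I+W+W'^T)Z_{43}^T$, and this matrix has rank $r$ at the true solution. Adding its column spaces over an affine basis of the solution set yields $\col Z_{12}$.

\subsubsection{Step 2: find the rank-one matrices}
Let $Z$ be the matrix whose column space was found. Compute the space of $p\times p\times p$ tensors that are symmetric in the last two factors and have all slices in $\col Z$. By (G2), its elements are the sums $\sum_s\lambda_sa_s\otimes c_s\otimes c_s$. Fix $k\neq k'$. Sending the $k$th slice of such a tensor to its $k'$th slice defines an operator on $\col Z$. Its eigenvectors are the $a_s\otimes c_s$, and its eigenvalues $c_s(k')/c_s(k)$ are distinct. We obtain $A$ on $P_1$ and $C$ on $P_v$, where $v=2$ or $v=4$. The unknown column scalings are absorbed into $B$.

\subsubsection{Step 3: find the remaining rows}
Suppose two factor matrices are known on two different intervals, and let $j$ lie outside the corresponding two sets $N_u$. Row $j$ of the third matrix then solves a system of $p^2$ observed linear equations, which has full column rank by (G1).

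Let $u,u'$ be the labels other than $1$ and $v$. This rule gives $B$ on $P_u\cup P_{u'}$, and then $A$ and $C$ there. A further application gives all three matrices on all four intervals. Since each index belongs to at most one $N_u$, all rows follow.

The cost is dominated by \eqref{eq:linear}, which has $O(n^2)$ equations and unknowns. This proves the first part of theorem~\ref{thm:upper}.

\subsubsection{Recovery in degree two}
Now let $r=n$. The affine members of $\mathcal L_2$ may be substituted into its quadratic members, so it suffices to use such substitutions and linear combinations.

By lemma~\ref{lem:kernel}, we may write $X_{12}=T_{12}(I+S)$ and $X_{43}=T_{43}(I+S')$, where $S=BWB^T$ and $S'=BW'B^T$. These matrices vanish outside the columns $N_{12}$ and $N_{34}$, respectively. Thus $S+S'^T=B\diag(\mu)B^T$ vanishes on $J\times J$, and (G5) gives $S=-S'^T$. In particular, $S$ is supported on $N_{34}\times N_{12}$.

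Put $M=B^T(I+S)(I+S)^TB$. The equations \eqref{eq:entry} with $i,i'\in P_1$ and $k,l\in P_2$ say that
\[
\sum_{s,s'}M(s,s')\,a_s\otimes c_s\otimes a_{s'}\otimes c_{s'}
\]
is symmetric in its second and fourth factors. By (G2), for each $s$ we have $\sum_{s'}M(s,s')a_{s'}\otimes c_{s'}=a\otimes c_s$ for some vector $a$. Tensor this equation with $c_s$ and apply (G2) again. Then $M(s,s')c_s$ is a multiple of $c_{s'}$, so $M$ is diagonal. Next,
\[
B(M-I)B^T=S+S^T+SS^T
\]
vanishes on $P_1\times P_1$, so $M=I$ by (G5). The block $N_{34}\times N_{12}$ now gives $S=0$. All these deductions are linear in the entries of $M$. We have thus found the fibers indexed by $P_1\times P_2$.

Suppose the fibers indexed by $P_u\times P_v$ are known, and let $i'\notin N_v$. Use \eqref{eq:entry} with $i\in P_u$ and $k,l\in P_v$. By (G2), these linear equations imply
\[
X(i',j,l)=\sum_s\alpha_sb_s(j)c_s(l),\qquad l\in P_v,
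\]
for some scalars $\alpha_s$. Choose $u'\neq v$ with $i'\notin N_{u'}$. The entries with $j\in P_{u'}$ are observed, and they determine the $\alpha_s$ by (G1). We obtain the fibers on $\{i'\}\times P_v$. Symmetrically, we obtain those on $P_u\times\{l\}$ for $l\notin N_u$.

These rules give all fibers on $(P_1\cup P_4)\times(P_2\cup P_3)$. For an arbitrary pair $(i',l)$, choose $u\in\{1,4\}$ with $l\notin N_u$ and $v\in\{2,3\}$ with $i'\notin N_v$. For $(i,k)\in P_u\times P_v$, three of the four fibers in \eqref{eq:entry} are now known. The fibers $X(i,:,k)$ span $\R^n$, so they determine $X(i',:,l)$. This completes the proof of theorem~\ref{thm:upper}.

\section{Lower bounds}\label{sec:lower}
\subsection{Proof of theorem~\ref{thm:lower}}
We select a set of unknown entries and show that cancellations among the leading terms in these entries produce nothing new. The following lemma, proved in appendix~\ref{app:id}, lets us work with \eqref{eq:comm} alone.

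\begin{lemma}\label{lem:id}
If $n\geq3D$, every identity of degree at most $D$ is a combination of the quadrics \eqref{eq:comm} with polynomial coefficients of degree at most $D-2$.
\end{lemma}

\subsubsection{Step 1: choose the leading variables}
Let $g=\lceil(n-D)/6\rceil$. The hypotheses give
\[
D\leq g,\qquad 5g+D\leq n\leq6g+D,\qquad g+D-1\leq b.
\]
We call the five disjoint intervals $H_v=\rng{vg+1,vg+D}$, $v\in\rng{1,5}$, the \emph{hubs}. Give every index $i$ a \emph{color} $\chi(i)\in\{1,3,5\}$ such that
\[
(\chi(i)-1)g<i\leq(\chi(i)+1)g+D .
\]
Then $i$ is within distance $b$ of every element of $H_{\chi(i)}$. Any two elements of equal or consecutive hubs are also within distance $b$.

The \emph{type} of an index is $v$ if it lies in $H_v$. An index outside the hubs is \emph{plain}, and its type is ``plain of color $\chi(i)$''. For a type $a$ and a slice $k$, set
\[
\Gamma_k(a)=\begin{cases}
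\rng{1,5},&a\text{ is the hub }\chi(k),\\
\{a-1,a,a+1,\chi(k)\}\cap\rng{1,5},&a\text{ is another hub},\\
\{\gamma,\chi(k)\},&a\text{ is plain of color }\gamma .
\end{cases}
\]
For hubs $a$ and $v$, we have $v\in\Gamma_k(a)$ if and only if $a\in\Gamma_k(v)$. Call $(i,j,k)$ \emph{heavy} if one of $i,j$ has type $a$ and the other lies in a hub $v\in\Gamma_k(a)$. Every heavy position is unobserved.

\subsubsection{Step 2: describe the syzygies}
The equations \eqref{eq:comm} say that the symmetric matrices
\[
Y_k=\begin{bmatrix}0&X_k\\X_k^T&0\end{bmatrix}
\]
commute. We call the two halves of their index set the \emph{sides}. Let $t_k$ be $Y_k$ with all entries that are not heavy replaced by zero.

Introduce two families of $2n\times2n$ matrices of new symbols, both alternating in their subscripts. The matrices $\rho_{kl}$ are skew-symmetric and block diagonal, and the $\sigma_{klm}$ are symmetric with zero diagonal blocks. The entries of $t,\rho,\sigma$ have homological degrees $0,1,2$ and weights $1,2,3$. On the free graded-commutative algebra that they generate, define a derivation by $\partial t_k=0$ and
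\begin{equation}\label{eq:d}
\partial\rho_{kl}=[t_k,t_l],\qquad
\partial\sigma_{klm}=[t_k,\rho_{lm}]+[t_l,\rho_{mk}]+[t_m,\rho_{kl}].
\end{equation}
The Jacobi identity gives $\partial^2=0$. Let $\mathcal C_j$ be the part of homological degree $j$.

\begin{lemma}\label{lem:syz}
The complex $\mathcal C_2\to\mathcal C_1\to\mathcal C_0$ is exact at $\mathcal C_1$ in every weight at most $D$.
\end{lemma}

In other words, the only syzygies in this range come from the Jacobi identity and from commutativity of multiplication. The proof is in appendix~\ref{app:syz}.

\subsubsection{Step 3: restore the other entries}
Adjoin the remaining unknowns as coefficients of weight zero. Define $\tilde\partial$ by \eqref{eq:d}, with $Y_k$ in place of $t_k$. Then $\tilde\partial^2=0$, and $\tilde\partial-\partial$ lowers the weight. Let $\mathcal J_d$ be the image under $\tilde\partial$ of the elements of $\mathcal C_1$ of weight at most $d$. Note that $\mathcal J_1=0$.

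Suppose $\xi\in\mathcal C_1$ has weight $d\leq D$ and $\tilde\partial\xi$ has smaller weight. The leading part of $\xi$ is then annihilated by $\partial$, so it equals $\partial\eta$ by lemma~\ref{lem:syz}. The element $\xi-\tilde\partial\eta$ has smaller weight than $\xi$ and the same image. By induction,
\begin{equation}\label{eq:nofall}
f\in\mathcal J_D\text{ has weight at most }d\leq D\quad\Longrightarrow\quad f\in\mathcal J_d .
\end{equation}
By lemma~\ref{lem:id}, $\mathcal J_D$ contains $P(X)$ for every identity $P$ of degree at most $D$. If $f\in\mathcal J_D$ has degree less than $D$, then $f\in\mathcal J_{D-1}$ by \eqref{eq:nofall}, and so $x_\omega f\in\mathcal J_D$. Hence $\mathcal L_D(y)\subseteq\mathcal J_D$. Taking $d=1$ in \eqref{eq:nofall} proves theorem~\ref{thm:lower}. \qed

\subsection{Proof of theorem~\ref{thm:iso}}
Isotropic subspaces are a known source of spurious solutions \cite[Proposition 5.2.1]{BDS}. We show that one such subspace can match all observations.

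Let $m=\lfloor n/2\rfloor$, and let $E\subset\mathbb C^n$ be spanned by the vectors
\[
j\longmapsto\exp\big(\pi\sqrt{-1}\,j(2h-1)/n\big),\qquad h\in\rng{1,m}.
\]
Summing a geometric series shows that $e^Te'=0$ for all $e,e'\in E$. It therefore suffices to match each observed slice by a matrix in $E\otimes E$. By the Vandermonde determinant, any $m$ coordinates of a vector in $E$ can be prescribed.

Fix $k$ and put $R=\{j:|j-k|>b\}$. If $b<k\leq n-b$, then $|R|=n-2b-1\leq m$, and all entries on $R\times R$ can be prescribed. Otherwise $R$ is an interval with $|R|\leq m+b$. Suppose a nonzero matrix $M$, supported on the observed positions of this slice, has $e^TMe'=0$ for all $e,e'\in E$. Choose $M(i,j)\neq0$ with $|i-j|$ minimal. By transposition we may assume $j>i+b$. There is an $e\in E$ with $e(i)=1$ that vanishes on $R\setminus\rng{i,i+b}$. Likewise, there is an $e'\in E$ with $e'(j)=1$ that vanishes on $R\setminus\rng{j-b,j}$. Every other position in $\rng{i,i+b}\times\rng{j-b,j}$ is closer to the diagonal than $(i,j)$. Thus $e^TMe'=M(i,j)\neq0$, a contradiction. Hence $E\otimes E$ projects onto the observed positions. \qed

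\section{Conclusion}
For generic tensors of full rank, elimination of bounded degree has its threshold at $n/b=6$. Degree two is enough above this ratio, and degree proportional to $n$ is necessary below it. Above the threshold, recovery in polynomial time needs no lower bound on the rank.

Theorem~\ref{thm:lower} does not say that $T$ is unidentifiable. It also does not cover inequalities or general rank arguments, some of which are easy to compute with but hard for polynomial calculus \cite{GGPS}. We do not know whether another polynomial-time method recovers generic tensors of full rank below the threshold. The numerical stability of section~\ref{sec:alg} also remains to be studied.

\appendix
\section{Proof of lemma~\ref{lem:gen}}\label{app:gen}
Each property is a condition on ranks and is Zariski open wherever the matrices involved have maximal rank. For (G3), the claimed span is always contained in the intersection of the two spaces. Its dimension is lower semicontinuous, while that of the intersection is upper semicontinuous. Changing signs of columns affects none of the properties, and it connects the components of the parameter space. It therefore suffices to give one example for each condition, satisfying assumption~\ref{ass}. The last two assertions in (G1) are immediate.

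We have $q\geq10$ and $q^2-n\leq2q-2$. We can thus identify $\rng{1,n}$ with a set of cells of a $q\times q$ grid that has at least four cells in each row and column. Write $\R^p=\R^q\otimes\R^2$. A \emph{row pattern} is a $p\times n$ matrix whose column at the cell $s=(x,y)$ is $e_x\otimes w_s$, where $e_x$ is a standard basis vector and the $w_s$ in each grid row are pairwise linearly independent. Column patterns are defined similarly.

Two row patterns can be chosen with $2p$ orthonormal rows in total. Indeed, for each grid row, take a generic matrix with four orthonormal rows and split it into two halves. We may place these patterns on any two intervals, complete them to an orthogonal matrix, and retain the first $r$ columns. The same applies to column patterns. Give $A$ row patterns and $C$ column patterns on the intervals under consideration, and proceed analogously for other pairs of factors.

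For (G1), the products belonging to different cells lie in different blocks.

For (G2), the hypothesis is $\sum_sa_s\otimes(c_s\wedge g_s)=0$. The block indexed by $x$ and $\{y,y'\}$ involves only the cells $(x,y)$ and $(x,y')$. If they differ, their vectors $a_s$ are independent. Hence every $c_s\wedge g_s$ vanishes.

For (G3), consider the block $(x,y,x',y')$. Each of the four matrices $Z_{uv}$ contributes at most one cell. Each factor $\R^2$ of the block carries the vectors of at most two cells, which lie in a common grid row or column. Choose a basis of this factor containing those vectors. Both spaces in (G3) are now spanned by product basis vectors, and so is their intersection. A basis vector in the intersection matches a cell from $Z_{12}$ or $Z_{43}$, and also a cell from $Z_{13}$ or $Z_{42}$. These two conditions share a factor, so the cells coincide. The vector therefore agrees with the product of that cell in three factors.

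For (G4), we have $r-|N|\geq2q$. Choose $B$ so that $B(N,:)$ has full row rank and annihilates the indicator vectors of all grid rows and columns. Apply $\dot Z$ to the indicator of row $x_0$. For $x\neq x_0$, block $(x,y)$ of the result comes only from $\dot a_s\otimes c_s$ with $s=(x_0,y)$. It must be a multiple of the product at the cell $(x,y)$, or zero if that cell is absent. The two cells have independent second factors, so block $x$ of $\dot a_s$ vanishes. The column indicators give the same conclusion for $\dot c_s$. Each column of $\dot Z$ thus lies in the block of its own cell, where the hypothesis makes it a multiple of $a_s\otimes c_s$.

For (G5), choose the $p$ relevant rows of $B$ so that their span contains all row and column indicators. The entrywise products of these indicators include every standard basis vector, so $\mu=0$. \qed

\section{Proof of lemma~\ref{lem:syz}}\label{app:syz}
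Invariant theory reduces the lemma to statements about paths and cycles, in the spirit of \cite{EG,BR}. We treat paths by shellability, which is used for related purposes in \cite{PRS}.

\subsection{Reduction to paths and cycles}
The complex is graded by its degree in each slice. Replace each slice by a sum of copies of the same color, and take the multilinear part. This operation commutes with $\partial$, and identifying the copies again returns a nonzero multiple of the original element. We may therefore assume that there are $d\leq D$ slices, each occurring once. We call them \emph{letters}.

The map $\partial$ introduces one summed index. Filter by the number of occurrences of plain indices. It suffices to prove exactness for the associated graded complex, in which the summed index runs only over hubs. We may enlarge each plain type to have at least $d$ indices, since the original graded complex is a direct summand of the enlarged one.

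A type together with a side is a \emph{class}. The graded complex is equivariant under the product $G$ of one group $O(D)$ for each hub class and one general linear group for each plain class. A monomial has at most $d$ indices on each side. It is thus enough to prove exactness after applying $\operatorname{Hom}_G(U,\cdot)$, where $U$ is a tensor product of at most $d$ standard representations from each class. Call the factors of $U$ \emph{terminals}.

We use the fundamental theorems of invariant theory \cite{GW}. The $O(D)$-invariants of a tensor power are spanned by the contractions along perfect matchings, which are independent for at most $2D$ factors. The equivariant endomorphisms of a tensor power under a general linear group are spanned by permutations, which are independent when the dimension is at least the number of factors.

The resulting spaces therefore have the following description. Partition the letters into blocks $t,\rho,\sigma$, each with two legs. Match the legs and terminals within classes, with every plain leg matched to a terminal. The only relations are the symmetries of the blocks. Such a diagram is a union of paths and cycles, and $\partial$ acts within the components. The complex is a direct sum of tensor products of complexes for one path or one cycle. By the K\"unneth formula, it remains to show that each of these has $H_1=0$.

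Let $\mathfrak F$ be the free differential graded path algebra whose vertices are the ten hub classes. Its arrows are the blocks of $\rho$ and $\sigma$, and the heavy blocks of $t$. Write $\mathfrak A=\mathfrak F_0/\partial\mathfrak F_1$, so that the $t_k$ commute in $\mathfrak A$. We denote by $f^{uv}$ the part of $f$ that starts at hub $u$ and ends at hub $v$. Sides are suppressed, since a starting side determines all later ones.

\subsection{Paths}
\begin{lemma}\label{lem:path}
Let $K$ be a set of letters.
\begin{enumerate}
\item The complex of paths with letters $K$ between any two types has $H_1=0$.
\item Let $|K|\geq2$, let $a,a'$ be hubs, and let $\mathcal R$ be a set of pairs $(k,v)$ with $v\in\Gamma_k(a)$. Suppose that for each $k$, the set $G_k=\{v\in\Gamma_k(a):(k,v)\notin\mathcal R\}$ contains two odd labels, or else $G_k=\{2,3\}$ and $\chi(k)=5$. If
\[
\sum_{(k,v)\in\mathcal R}t_k^{av}w_k^{va'}=0\quad\text{in }\mathfrak A,
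\]
with $w_k$ multilinear in $K\setminus\{k\}$, then every $w_k^{va'}$ in this sum is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the ends be $a,a'$. The case $|K|=1$ is trivial. Consider the poset with bottom $(\emptyset,a)$, top $(K,a')$, and elements $(S,v)$ for $\emptyset\neq S\subsetneq K$ and $v$ a hub. Put $(S,v)<(S',v')$ if $S\subsetneq S'$ and either $|S'\setminus S|\geq2$, or $S'\setminus S=\{k\}$ and the block $(v,v')$ is heavy for $k$. Retain only elements between the bottom and top.

A path of homological degree $j$ is a chain that omits $j$ ranks. Multiply it by the sign of the order of its letters, and by the usual simplicial sign of the omitted ranks. Then \eqref{eq:d} becomes the simplicial coboundary. Thus $H_1$ is the reduced cohomology of the proper part of the poset, one degree below the top.

Filter by the number of even labels in a chain. The graded pieces are tensor products of the same complexes for shorter segments, with only odd labels in their interiors. It therefore suffices to treat odd interior labels. Write $O_k(v)=\Gamma_k(v)\cap\{1,3,5\}$. This set contains $\chi(k)$, and it has at least two elements unless $v$ is plain of color $\chi(k)$. We repeatedly use that two such sets with two elements intersect.

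An interval from $v$ to $v'$ with two letters $k,l$ has a middle element. Indeed, $O_k(v)$ meets $O_l(v')$ unless one of them is a singleton. If $O_k(v)$ is a singleton, then $\chi(k)\in O_l(v)\cap O_k(v')$, and the other case is symmetric. It follows that the poset is graded.

We now use recursive atom orderings \cite{BW}. Given an ordering of the atoms and an atom $\alpha$, call a cover of $\alpha$ \emph{marked} if it also covers an earlier atom. The ordering is recursive if, for every $\alpha$,
\begin{itemize}
\item[(i)] the interval above $\alpha$ has a recursive ordering with the marked covers first, and
\item[(ii)] every element above both $\alpha$ and an earlier atom is at or above a marked cover.
\end{itemize}
For length at most two, every ordering is recursive. A bounded graded poset with a recursive ordering is shellable \cite[Theorem 3.2]{BW}, so its proper part has reduced cohomology only in the top degree.

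Write atoms as $(k,v)$, and call $(k,\chi(k))$ the \emph{home} atom of $k$. An ordering is \emph{admissible} if each home atom precedes the other atoms of its letter and, when $a'$ is plain of color $\gamma$, the home atoms of color $\gamma$ precede the other home atoms. We prove by induction on $|K|\geq3$ that admissible orderings are recursive. There are two cases for $\alpha=(k,v)$.

\emph{First atom of its letter.} Let $L$ be the set of earlier letters. A cover $(\{k,l\},u)$ is marked exactly when $l\in L$, because $O_l(\chi(k))=O_k(\chi(l))$.

\emph{Later atom.} Let $(k,v')$ be earlier. All covers $(\{k,l\},u)$ with $u\in I_l:=O_l(v)\cap O_l(v')$ are marked. Here $I_l=\{v,v'\}$ if $\chi(l)\in\{v,v'\}$, and $I_l=\{\chi(l)\}$ otherwise. In particular, all home atoms of the interval above $\alpha$ are marked.

In both cases the marked covers form an initial segment of an admissible ordering, which gives (i). For (ii), let $(S,x)$ be the element in question. If $|S|=2$, it is itself marked. If $|S|\geq4$, any marked cover with letters in $S$ will do, and one exists in both cases. Let $S=\{k,l,m\}$. We need a marked $(\{k,l\},u)$ with $u\in O_m(x)$, possibly after exchanging $l$ and $m$.

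In the first case we may assume $l\in L$. The set $O_l(v)$ meets $O_m(x)$ unless $x$ is plain of color $\chi(m)\neq\chi(k)$. In that event $m\in L$ by admissibility, and $(\{k,m\},\chi(m))$ works. In the second case, take $u=\chi(m)$ if $\chi(l)=\chi(m)$. Otherwise we may assume $|I_l|=2$. Then $I_l$ meets $O_m(x)$ unless $x$ is plain of color $\chi(m)$, and in that event $(\{k,m\},\chi(m))$ works. This proves the first statement.

For the second statement, the paths beginning with an arrow in $\mathcal R$ form a subcomplex. By the long exact sequence, it suffices to show that the quotient has $H_1=0$. The quotient corresponds to deleting the atoms in $\mathcal R$. Call $k$ \emph{exceptional} if $G_k=\{2,3\}$. Filter as before, but do not count the atoms $(k,2)$ of exceptional letters. Only the first segment needs a new argument. Its upper end is a hub, and its atoms are the odd labels in the $G_k$ together with these uncounted atoms.

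Order the atoms letter by letter, with exceptional letters last and with $(k,3)$ before $(k,2)$. If $l$ precedes $k$, then every $(\{k,l\},u)$ lies above an atom of $l$. Indeed, two distinct odd labels $v,v'$ satisfy $O_k(v)\cup O_k(v')=\{1,3,5\}$, and so do $2$ and $3$ when $\chi(k)=5$. The same holds for a segment of two letters ending at an even hub, since both even hubs are adjacent to $1$ or $5$ as well as to $3$. The poset is therefore graded, and the covers of a first atom are again marked exactly when $l\in L$. For the later atom $(k,2)$, the set $I_l=O_l(2)\cap O_l(3)$ has two elements and contains $\chi(l)$. The preceding verification of (i) and (ii) now applies, without the cases of a plain end.
\end{proof}

\subsection{Cycles}
The complex of cycles consists of cyclic words in $\mathfrak F$, modulo the reversal $t^*=t$, $\rho^*=-\rho$, $\sigma^*=\sigma$. The number of letters is even. Call one letter $0$, choosing it to have color $3$ if possible. Let $K$ be the set of other letters, and put $\kappa=\chi(0)$.

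By averaging over reversal, a closed element of degree one can be written as
\[
\xi=\sum_{l\in K}\tr(\rho_{0l}w_l)+\tr(t_0\eta),\qquad w_l^*=-w_l .
\]
If $|K|=1$, then $w_l$ has length zero and $\xi=0$. Assume $|K|\geq3$. The coefficients of the arrows of $t_0$ in $\partial\xi=0$ give
\begin{equation}\label{eq:E}
E(v,a):\qquad\Big(\sum_lt_lw_l\Big)^{va}=\Big(\sum_lw_lt_l\Big)^{va}\quad\text{in }\mathfrak A,\qquad v\in\Gamma_0(a).
\end{equation}
Call a family \emph{trivial} if $w_l=\sum_m[t_m,u_{ml}]$ in $\mathfrak A$, with $u_{ml}=-u_{lm}$. Trivial families satisfy \eqref{eq:E}. It suffices to prove that $w$ is trivial. Indeed, subtracting boundaries of elements $\tr(\sigma_{0lm}u)$ and $\tr(\rho_{0l}\eta')$ then removes the first sum in $\xi$. What remains is a boundary by lemma~\ref{lem:path}(1).

\subsubsection*{A normal form}
We first show that, after subtracting a trivial family,
\begin{equation}\label{eq:normal}
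w_l^{va}=0\quad\text{whenever }v\in\Gamma_l(\kappa).
\end{equation}
Let $\Lambda$ be the exterior algebra on symbols $\theta_l$, $l\in K$, with contractions $\iota_l$. Let $R_l$ be right multiplication by $t_l$. On $\Lambda\otimes\mathfrak A$, put
\[
\delta=\sum_lt_l\iota_l,\qquad\delta'=\sum_lR_l\iota_l .
\]
The trivial families are the boundaries of degree one for $\delta-\delta'$. Let $\mathcal K$ be the quotient of $\Lambda\otimes\mathfrak A$ by the paths of exterior degree zero starting outside $\kappa$, and by the elements $\theta_l\otimes f$ with $f$ starting outside $\Gamma_l(\kappa)$. The operators $\delta,\iota_l,R_l$ descend to $\mathcal K$. Since $\kappa\in\Gamma_0(a)$ for all $a$, the element $w=\sum_l\theta_l\otimes w_l$ is closed in $(\mathcal K,\delta-\delta')$.

The maps $\mathcal K_2\to\mathcal K_1\to\mathcal K_0$ given by $\delta$ are the presentation of the paths from $\kappa$ by arrows and relations. Hence $H_1(\mathcal K,\delta)=0$, and $H_0(\mathcal K,\delta)$ is spanned by the two vertices of hub $\kappa$.

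Let $\mathfrak A_\kappa$ be the quotient of $\mathfrak A$ obtained by setting all other vertices to zero. It is free of rank two over the polynomial ring in the $t_l$. Thus $(\Lambda\otimes\mathfrak A_\kappa,\delta)$ is a Koszul complex, with the same $H_0$ as $\mathcal K$ and no higher homology. The kernel $\mathcal K'$ of the surjection $\mathcal K\to\Lambda\otimes\mathfrak A_\kappa$ therefore has
\begin{equation}\label{eq:acyclic}
H_0(\mathcal K',\delta)=H_1(\mathcal K',\delta)=0 .
\end{equation}
Reversal fixes the elements of even length in $\mathfrak A_\kappa$. Since $w_l^*=-w_l$, we have $w\in\mathcal K'$.

Take a second exterior algebra $\Lambda'$, whose contractions $\iota'_l$ anticommute with the $\iota_l$, and commuting variables $z_l$. Give $\mathcal K'\otimes\Lambda'\otimes\R[z]$ the differential
\[
\delta-\sum_lz_l\iota_l+\sum_l(R_l-z_l)\iota'_l .
\]
The last term is the Koszul resolution of the substitution $z_l=R_l$. This complex thus has the same homology as $(\mathcal K',\delta-\delta')$. Filter it by degree in $z$, which is a finite filtration in each weight. The graded differential is $\delta+\sum_lR_l\iota'_l$, and its $H_1$ vanishes by \eqref{eq:acyclic}. Hence $w$ is a boundary in $(\mathcal K',\delta-\delta')$, which proves \eqref{eq:normal}.

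\subsubsection*{Vanishing of the normal form}
We finish by showing that \eqref{eq:E} and \eqref{eq:normal} imply $w=0$. Each deduction below applies lemma~\ref{lem:path}(2), and we may use the symmetry $v\mapsto6-v$ of the hubs.

\emph{Case 1: $\kappa=3$.} The only remaining components are $w_l^{5a}$ with $\chi(l)=1$, and $w_l^{1a}$ with $\chi(l)=5$. For $a\in\{3,4,5\}$, equation $E(4,a)$ reads
\[
\sum_{\chi(l)=1}t_l^{45}w_l^{5a}=0 .
\]
For these letters $G_l=\{1,3,4\}$, so $w_l^{5a}=0$. By symmetry, $w_l^{1a}=0$ for $a\in\{1,2,3\}$. Equation $E(1,3)$ now reduces to
\[
\sum_{\chi(l)=5}\big(w_l^{14}t_l^{43}+w_l^{15}t_l^{53}\big)=0 .
\]
After reversal, this is the case $G_l=\{2,3\}$ of the lemma. Hence $w_l^{14}=w_l^{15}=0$. By symmetry, $w_l^{51}=w_l^{52}=0$.

\emph{Case 2: no letter has color $3$.} By symmetry we may take $\kappa=1$. The remaining components are $w_l^{3a}$ and $w_l^{4a}$ with $\chi(l)=5$. Use the following equations in order, where all sums run over letters of color $5$:
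\[
\begin{array}{llll}
E(5,a),&a\in\{1,4,5\}:&\sum_l(t_l^{53}w_l^{3a}+t_l^{54}w_l^{4a})=0,&G_l=\{1,2,5\},\\[2pt]
E(2,a),&a\in\{2,3\}:&\sum_lt_l^{23}w_l^{3a}=0,&G_l=\{1,2,5\},\\[2pt]
E(3,a),&a\in\{2,3\}:&\sum_lt_l^{34}w_l^{4a}=0,&G_l=\{2,3,5\}.
\end{array}
\]
The right side of \eqref{eq:E} vanishes in the first two lines by \eqref{eq:normal}. It vanishes in the third line because the first two give $w_l^{3a}=0$ for all $a$. Thus $w=0$, and lemma~\ref{lem:syz} follows. \qed

\section{Proof of lemma~\ref{lem:id}}\label{app:id}
The model consists of the tuples $X_k=AD_kB^T$ with $A,B\in O(n)$ and $D_k$ diagonal. It is closed under taking linear combinations of slices. By polarization, we may therefore consider identities that are multilinear in $d\leq D$ slices. They form an $O(n)\times O(n)$-submodule of $(\R^n\otimes\R^n)^{\otimes d}$. Let $\varphi$ be an equivariant projection onto this submodule.

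As in appendix~\ref{app:syz}, $\varphi$ is a linear combination of diagrams, now with $d$ letters and $2d$ terminals. Modulo \eqref{eq:comm}, adjacent letters of a path or cycle may be exchanged. A diagram is thus determined, modulo the quadrics, by the partition of its letters and terminals into components.

Evaluate a diagram on diagonal slices. The result is the indicator of those assignments of indices in $\rng{1,n}$ to the letters and terminals that are constant on every component. For $n\geq3d$, these indicators are linearly independent for distinct partitions, since they are triangular with respect to refinement. The image of $\varphi$ vanishes on diagonal slices, so the total coefficient of each partition is zero. Hence this image lies in the degree $d$ part of the ideal generated by \eqref{eq:comm}. \qed

\end{document}
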